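# The Exact Trade-off between Coverage and Precision in Small Area Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction regions for small areas can be shortened by sharing information, and shortened further if some areas may be undercovered. We determine exactly how much can be gained when no working model is trusted. We require coverage of at least $1-\gamma$ in every area and at least $1-\alpha$ on average over areas, in finite samples and for arbitrary area distributions. We construct one procedure that meets both requirements and, as the number of areas grows with bounded sample sizes, has the smallest possible expected length under every stationary ergodic hierarchical model with a finite first moment. The limiting length is the largest oracle length among the models that generate the same observable data. When $\gamma=\alpha$, it is the length of the Bayes-optimal conformal region under the true model, even though the true predictive distribution need not be identifiable. For each $\gamma>\alpha$, there are models whose oracle no valid procedure can approach. Under normal and additive models with at least six observations per area, the oracle is attained for every $\gamma$.

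*Keywords*: Average coverage; Conformal prediction; Empirical Bayes; Hierarchical model; Partial identification; Random field.

## 1 Introduction

Surveys often cover many counties, schools or hospitals but contain only a few observations from each. A prediction region built from one area's sample is then wide. Hierarchical models give narrower regions by drawing on other areas, covariates and spatial structure (Rao and Molina, 2015). However, their coverage holds only on average over areas, and only if the model is correct.

Bersson and Hoff (2024) addressed this trade-off with a "frequentist and Bayes" (FAB) conformal region, whose conformity measure is the posterior predictive density of a working model. Its coverage is distribution-free in every area. By a theorem of Hoff (2023), its expected length is minimal when the working model is the true model. This leaves two questions. Can the same length be reached without knowing the model? And how much precision does area-level coverage cost, compared with average coverage?

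To see the difficulty, suppose each area has two observations. A response in area $j$ is uniform on $[1,2)$ with probability $\pi_j$, and is otherwise uniform on $[0,1)$. Consider two models for independent areas:
$$
\pi_j\sim\tfrac14\delta_0+\tfrac34\delta_{2/3},
\qquad\text{or}\qquad
\pi_j\sim\tfrac34\delta_{1/3}+\tfrac14\delta_1 .
$$
Both have $E\pi_j=1/2$ and $E\pi_j^2=1/3$, so no number of areas can distinguish them. Yet after one observation in each interval, the predictive probability of $[1,2)$ is $2/3$ under the first model and $1/3$ under the second. Thus the posterior predictive density cannot in general be estimated. This obstacle goes back to the binomial example of Robbins (1956). See Vandermeulen and Scott (2019) for grouped samples, and Li and Yang (2026) for a recent instance in recalibration.

Existing efficiency results avoid the obstacle by assumption. Hoff (2023) optimizes for a given prior, and Tibshirani et al. (2026) for a given distribution. Yu and Hoff (2018) prove asymptotic optimality of FAB confidence intervals under a correctly specified normal model. Ashouritaklimi et al. (2026) and Shen et al. (2027) protect conformal scores against a misleading prior. The latter obtain oracle length for symmetric unimodal errors as the target area's own sample size grows. On the side of average coverage, hierarchical conformal methods rely on exchangeability across groups (Dunn et al., 2023; Mallick et al., 2026). Armstrong et al. (2022) obtain asymptotic average coverage for normal means by guarding against all priors with given moments.

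In this article we answer both questions. Let $B_{\alpha,\gamma}(M)$ be the smallest expected length available to an oracle that knows the hierarchical model $M$. The oracle must cover with probability $1-\alpha$ under $M$, and with distribution-free probability $1-\gamma$ in each area. Our main result, Theorem 1, is that the optimal limiting length without knowledge of $M$ is
$$
L_{\alpha,\gamma}(M)=\sup\{B_{\alpha,\gamma}(M'):\ M'\text{ and }M\text{ give the same law to the observed data}\}. \tag{1}
$$
No valid procedure is shorter for any number of areas, and a single procedure attains (1) for all ergodic $M$ with a finite first moment. Its coverage guarantees are finite-sample and require no relationship among the area distributions. At $\gamma=\alpha$, the value (1) is always the oracle length, and this is the only value of $\gamma$ with that property. In this sense area-level coverage, the strongest requirement, is the easiest to satisfy optimally.

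The construction rests on *coverage certificates*: observable statistics whose means bound coverage from below under every model. They are dual variables for a moment problem, in the spirit of Armstrong et al. (2022), with the entire observable law in the role of the moments. We also borrow the counting of local patterns from universal denoising (Weissman et al., 2005), the perturbation of counts from Hannan (1957), and the use of stability to justify reusing data from Bassily et al. (2016).

Section 2 reviews conformal prediction, describes the oracle and gives the lower bound. Section 3 constructs the procedure and states the main theorem. Section 4 compares the attainable length with the oracle length, and Section 5 is a discussion. Proofs are in the appendices.

## 2 Bayes-Optimal Prediction under Two Coverage Constraints

### 2.1 Review of Conformal Prediction

Consider one area with sample $\mathbf y\in\mathbb R^n$ and indirect information $X$, which includes $n$. A *rule* is a measurable function $\phi(X,\mathbf y,u)\in[0,1]$, symmetric in $\mathbf y$, giving the probability that candidate $u$ is included. It defines the region $\{u:\phi(X,\mathbf y,u)>V\}$, where $V$ is uniform on $[0,1]$. The mean length of this region is
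$$
\ell_\phi(X,\mathbf y)=\int\phi(X,\mathbf y,u)\,du .
$$
Write $\mathbf z_{-i}$ for $\mathbf z\in\mathbb R^{n+1}$ with its $i$th entry removed. We call $\phi$ a *$\gamma$-rule* if
$$
\frac1{n+1}\sum_{i=1}^{n+1}\phi(X,\mathbf z_{-i},z_i)\ge1-\gamma
\qquad\text{for all }X,\mathbf z. \tag{2}
$$
A $\gamma$-rule has coverage at least $1-\gamma$ whenever the sample and the future response are exchangeable given $X$.

Conformal prediction produces such rules (Vovk et al., 2005). Given a conformity measure $C$, set $\mathbf z=(\mathbf y,u)$ and $c_i=C(X,\mathbf z_{-i},z_i)$. The *smoothed conformal rule* with error rate $\gamma$ is
$$
\phi(X,\mathbf y,u)=\Pr\big(\#\{i:c_i<c_{n+1}\}+V\,\#\{i:c_i=c_{n+1}\}>\gamma(n+1)\big).
$$
It satisfies (2) with equality. It assigns the total weight $(n+1)(1-\gamma)$ to the indices with the highest scores, sharing weight equally among ties.

### 2.2 Valid Procedures and Hierarchical Models

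Index the areas by $j\in\{1,\dots,I\}^D$, so that there are $J=I^D$ of them. One may take $D=2$ for a map and $D=1$ for a list. Area $j$ has covariates $x_j\in\mathbb R^d$, a sample $\mathbf Y_j=(Y_{1,j},\dots,Y_{n_j,j})$ and a future response $Y_j^*$. Sample sizes satisfy $2\le n_{\min}\le n_j\le n_{\max}$, with fixed bounds.

A *procedure* $A$ is a jointly measurable, possibly randomized map from all the observed data to regions $A_j\subset\mathbb R$. Throughout, $0<\alpha<1$ and $\alpha\le\gamma\le1$.

**Definition 1 (valid procedure).** A procedure is *$(\alpha,\gamma)$-valid* if the following hold for all fixed sample sizes and covariates.

(a) For each $j$, $\Pr(Y_j^*\in A_j)\ge1-\gamma$ whenever $(\mathbf Y_j,Y_j^*)$ is exchangeable and independent of the other samples.

(b) For all distributions $P_j$, if the responses are independent and those of area $j$ have distribution $P_j$, then
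$$
\frac1J\sum_j\Pr(Y_j^*\in A_j)\ge1-\alpha .
$$

When $\gamma=\alpha$, (b) follows from (a), and validity is the guarantee provided by FAB conformal prediction. When $\gamma=1$, only average coverage is required.

Hierarchical models enter only in the assessment of precision. A *model* $M$ is a shift-invariant law for a random field $\{(n_j,x_j,P_j):j\in\mathbb Z^D\}$, where each $P_j$ is a distribution on $\mathbb R$. Given the field, responses are independent, and those of area $j$ have distribution $P_j$. This includes independent draws from any prior on distributions, stationary spatial Fay–Herriot models, and informative sample sizes. The risk of a procedure is
$$
R_J(A,M)=\frac1J\sum_jE_M|A_j|,
$$
where $|\cdot|$ is Lebesgue measure.

**Definition 2 (equivalent models).** We write $M'\sim M$ if the two models give the same law to the observable field $\{(n_j,x_j,\mathbf Y_j):j\in\mathbb Z^D\}$.

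### 2.3 The Oracle and a Lower Bound

Let $\mathbf Y=(Y_1,\dots,Y_n)$ and $Y^*$ belong to the area at the origin. Let $X$ consist of that area's sample size and covariates, together with the observable data of all other areas in $\mathbb Z^D$. We abbreviate a rule's coverage $E_M\phi(X,\mathbf Y,Y^*)$ by $E_M\phi$, and its expected length by $E_M\ell_\phi$. The oracle length is
$$
B_{\alpha,\gamma}(M)=\inf\{E_M\ell_\phi:\ \phi\text{ is a }\gamma\text{-rule and }E_M\phi\ge1-\alpha\}. \tag{3}
$$
When densities exist, the Neyman–Pearson argument of Hoff (2023) extends to identify the oracle region. It is the union of a FAB conformal region and a highest predictive density region.

**Lemma 1.** *Suppose $M$ has a positive posterior predictive density $p(u\mid\mathbf y,X)$. Let $\phi^{fab}_\gamma$ be the smoothed conformal rule with this conformity measure and error rate $\gamma$. For $0<\lambda\le\infty$, put*
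$$
\phi_\lambda=\max\big(\phi^{fab}_\gamma,\ 1\{p(u\mid\mathbf y,X)>\lambda\}\big).
$$
*If $E_M\phi_\lambda=1-\alpha$, then $\phi_\lambda$ attains $B_{\alpha,\gamma}(M)$. In particular, $\phi^{fab}_\alpha$ attains $B_{\alpha,\alpha}(M)$.*

A valid procedure must also cover under every model that it cannot distinguish from $M$. This gives the lower bound.

**Lemma 2.** *For every $J$, every model $M$ and every $(\alpha,\gamma)$-valid procedure $A$,*
$$
R_J(A,M)\ge L_{\alpha,\gamma}(M)=\sup_{M'\sim M}B_{\alpha,\gamma}(M').
$$

## 3 Small Area Prediction without a Working Model

### 3.1 Information Sharing via Coverage Certificates

Put $\kappa=n_{\min}/(n_{\min}+1)$. In this section we assume $\alpha>1/(n_{\min}+1)$, that is, $\kappa>1-\alpha$.

We begin with a direct rule $\phi^0$. It is the smoothed conformal rule with error rate $1/(n+1)$ and scores
$$
c_i=-\Big|\lfloor z_i\rfloor-\frac1{n+1}\sum_{k=1}^{n+1}\lfloor z_k\rfloor\Big|.
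$$
This is the distance to average rule applied to integer parts. Its coverage is at least $\kappa$. Appendix A shows that its expected length is finite whenever $E_M|Y_1-Y_2|<\infty$.

Next we discretize. The *cells* at resolution $m$ are the half-open dyadic intervals of length $2^{-m}$ that partition $[-m,m)$, together with $\mathbb R\setminus[-m,m)$. The *window* of area $j$ consists of the areas within sup-norm distance $m$ of $j$, including $j$. Its *pattern* $W_j$ records, by relative position in the window, the sample sizes and the cells of all covariates and observed responses. The number $N_m$ of possible patterns satisfies $\log N_m=O(m^{D+1})$.

Let $\Phi_m$ be the set of $\gamma$-rules such that:

- for $(\mathbf y,u)\in[-m,m)^{n+1}$, the rule depends only on the pattern and the cell of $u$;
- elsewhere, the rule equals $\phi^0$.

These sets are convex, contain $\phi^0$, and increase with $m$. For $\phi\in\Phi_m$, the difference $\Delta_\phi=\ell_\phi-\ell_{\phi^0}$ is a function of the pattern, and $|\Delta_\phi|\le2m$.

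The length of a rule can be computed from the observed data. Its coverage cannot, because coverage involves one more response than the area supplies. We therefore use an observable lower bound.

**Definition 3 (coverage certificate).** A function $g$ of the pattern is a *certificate* for $\phi$ if $E_{M'}g(W_0)\le E_{M'}\phi$ for every model $M'$.

For example, the constant $\kappa$ is a certificate for $\phi^0$. If a rule discards one observation, its hold-out coverage is a certificate. General certificates allow a rule to use the whole sample.

Let $\mathcal C_m$ be the set of pairs $(\phi,g)$ in which $\phi\in\Phi_m$ and $g$ is a certificate for $\phi$ at resolution $m$ with $|g|\le m$. These sets increase with $m$. Each is a compact convex subset of a finite-dimensional space. The key fact is that requiring a certificate costs nothing beyond the bound in Lemma 2.

**Lemma 3.** *Let $E_M|Y_1-Y_2|<\infty$ and $\eta>0$. There exist $m$ and $(\phi,g)\in\mathcal C_m$ such that*
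$$
E_M\ell_\phi<L_{\alpha,\gamma}(M)+\eta
\qquad\text{and}\qquad
E_Mg(W_0)>1-\alpha .
$$

### 3.2 Estimation Procedure

Compute windows and distances in $\{1,\dots,I\}^D$ with wrap-around at the boundary. Write $X_j$ for the indirect information in the window of area $j$. Set
$$
m=\lfloor(\log J)^{1/(D+2)}\rfloor,\qquad
\epsilon=\frac{m\{N_m+5(4m+1)^D\}}{\sqrt J}.
$$
Then $m\to\infty$ and $\epsilon=J^{-1/2+o(1)}$. Hence, for all large $J$,
$$
m\ge1,\qquad 2m+1\le I,\qquad 1-\alpha+\epsilon\le\kappa. \tag{4}
$$
If (4) fails, the procedure $\hat A$ uses $\phi^0$ in every area. Otherwise, draw independent uniform variables $V$ and $U_w$ on $[0,1]$, with one $U_w$ for each pattern $w$. For each area $j$:

1. Form a perturbed frequency table from the windows that do not meet the window of $j$:
$$
t^{(j)}_w=\frac1J\#\{l:\operatorname{dist}(l,j)>2m,\ W_l=w\}+\frac{U_w}{\sqrt J}.
$$
2. With $t=t^{(j)}$, choose $(\phi_j,g_j)\in\mathcal C_m$ to
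$$
\text{minimize }\sum_wt_w\Delta_\phi(w)
\quad\text{subject to}\quad
\sum_wt_wg(w)\ge1-\alpha+\epsilon. \tag{5}
$$
Break ties lexicographically. If no pair is feasible, take $(\phi^0,\kappa)$.
3. Report $\hat A_j=\{u:\phi_j(X_j,\mathbf Y_j,u)>V\}$.

Omitting nearby windows gives the area-level guarantee. The perturbation makes the rules chosen for different areas nearly identical in distribution, so that their certificates can be added.

**Lemma 4.** *The procedure $\hat A$ is $(\alpha,\gamma)$-valid for every $J$.*

The same stability bounds the length on every data set.

**Lemma 5.** *Suppose (4) holds. For every data set,*
$$
\frac1J\sum_jE\big(|\hat A_j|\mid\text{data}\big)\le\frac1J\sum_j\ell_\phi(X_j,\mathbf Y_j)+4\epsilon .
$$
*Here $\phi$ may be $\phi^0$, or may belong to any pair $(\phi,g)\in\mathcal C_m$ with $J^{-1}\sum_jg(W_j)\ge1-\alpha+2\epsilon$.*

Together, these lemmas give the main theorem.

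**Theorem 1.** *Let $1/(n_{\min}+1)<\alpha<1$ and $\alpha\le\gamma\le1$. The procedure $\hat A$ is $(\alpha,\gamma)$-valid for every $J$. For every ergodic model $M$ with $E_M|Y_1-Y_2|<\infty$,*
$$
\lim_{J\to\infty}R_J(\hat A,M)=L_{\alpha,\gamma}(M).
$$
*No $(\alpha,\gamma)$-valid procedure, for any $J$, has risk below this limit.*

The competing procedure in the last statement may be tailored to $M$. No density, smoothness, mixing rate or identifiability is assumed.

## 4 Comparisons with the Oracle

Theorem 1 identifies $\gamma\mapsto L_{\alpha,\gamma}(M)$ as the attainable trade-off between area-level coverage and precision. The price of area-level coverage is therefore $L_{\alpha,\alpha}-L_{\alpha,1}$, and the price of not knowing the model is $L_{\alpha,\gamma}-B_{\alpha,\gamma}$. In the setting of Bersson and Hoff (2024), the second price is zero.

**Theorem 2.** *Let $\gamma=\alpha\ge1/(n_{\min}+1)$. Then $L_{\alpha,\alpha}(M)=B_{\alpha,\alpha}(M)$ for every model. Modify $\hat A$ by dropping the constraint in (5) and the last condition in (4). The modified procedure has coverage at least $1-\alpha$ in every area, and*
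$$
R_J(\hat A,M)\to B_{\alpha,\alpha}(M)
$$
*for every model with $E_M|Y_1-Y_2|<\infty$, whether or not it is ergodic.*

By Lemma 1, this limit is the risk of the FAB region built from the true model and all indirect information. A cancellation explains why non-identifiability is harmless here. For independent areas, let $f_k$ be the marginal density of $k$ responses from one area. The FAB scores are $c_i=f_{n+1}(\mathbf z)/f_n(\mathbf z_{-i})$. The unidentified numerator is common to all scores and does not affect their ranks. This cancellation is implicit in Hoff (2023), and Ashouritaklimi et al. (2026) use the marginal likelihood form to compute scores.

The situation changes as soon as $\gamma>\alpha$, even for histograms. Fix $K$ disjoint bounded intervals, called bins, with union $H$. Let $\mathcal H$ be the class of models with no covariates, a common sample size $n\ge2$, and independent $P_j$ whose densities are constant on each bin and zero outside $H$.

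**Theorem 3.** *Let $1/(n+1)\le\alpha<1$.*

*(a) For any bins and any $J\ge2$, some $(\alpha,\alpha)$-valid procedure satisfies*
$$
\sup_{M\in\mathcal H}\{R_J(A,M)-B_{\alpha,\alpha}(M)\}\le|H|\sqrt{K^n/(J-1)} .
$$

*(b) For every $\eta>0$, there are bins in $[0,2)$ and a model $M_0\in\mathcal H$ such that, for all $\gamma\in[\alpha,1]$,*
$$
B_{\alpha,\gamma}(M_0)\le1-\gamma+\eta,
\qquad
L_{\alpha,\gamma}(M_0)\ge1-\alpha-\eta .
$$

*(c) For the bins in (b), every $J$ and every $(\alpha,\gamma)$-valid procedure,*
$$
\sup_{M\in\mathcal H}\{R_J(A,M)-L_{\alpha,\gamma}(M)\}\ge\gamma-\alpha-\eta .
$$

Under $M_0$, giving up area-level coverage reduces the oracle length from about $1-\alpha$ to about zero, while the attainable length barely moves. A comparison with Bayesian regions can thus suggest a large trade-off that no distribution-free procedure can exploit. Part (c) shows that, for $\gamma>\alpha$, the convergence in Theorem 1 cannot be made uniform even over a fixed set of bins.

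For the usual small area models, however, the entire oracle curve is attainable.

**Theorem 4.** *Let $n_{\min}\ge6$. Suppose that under $M$ one of the following holds:*

*(i) $P_j=N(\theta_j,\sigma_j^2)$;*

*(ii) $P_j$ is a shift by $\theta_j$ of a fixed distribution whose characteristic function has no zeros.*

*The stationary joint law of the parameters, covariates and sample sizes is arbitrary. Then $M'\sim M$ implies $M'=M$. Consequently $L_{\alpha,\gamma}(M)=B_{\alpha,\gamma}(M)$ for all $\alpha\le\gamma$.*

The alternative $M'$ in Theorem 4 is not assumed to be normal or additive. To interpret the result, take $\gamma=1$ and a model satisfying Theorems 1 and 4. Then $\hat A$ is asymptotically no longer than any $1-\alpha$ posterior predictive region computed from the true model. It also retains finite-sample average coverage when that model is false.

## 5 Discussion

For small area prediction, there is an asymptotically shortest distribution-free procedure at each point of the trade-off between area-level and average coverage. With full area-level coverage, it matches the FAB region of the true model. With weaker coverage, it matches the oracle of the least favorable model consistent with the observable law.

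The result concerns what is statistically possible. The pattern tables are large, the resolution grows slowly, and we do not give an efficient algorithm for the convex program (5). The regions need not be intervals. With a moderate number of areas, a good working model remains valuable. The proofs of Lemmas 4 and 5 apply to any closed subset of $\mathcal C_m$ containing $(\phi^0,\kappa)$, so a working model can be used to narrow the search without affecting coverage. Finding small, explicit families of certificates for normal working models is a natural next step.

## Appendix A. Discretization and Compactness

We first bound the length of $\phi^0$. Let $a$ and $b$ be the smallest and largest integer parts in the sample, and suppose $v=\lfloor u\rfloor>2b-a$. Since $n\ge2$, the average of the $n+1$ integer parts is at most
$$
\frac{v+a+(n-1)b}{n+1}<\frac{v+a}2 .
$$
The candidate then has the strictly lowest score and is excluded. The case $v<2a-b$ is symmetric. Hence
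$$
\ell_{\phi^0}(\mathbf y)\le3(b-a)+1\le3(\max\mathbf y-\min\mathbf y)+4,
$$
which is integrable if $E_M|Y_1-Y_2|<\infty$.

For an integer $r$, let $Q_r=\{(X,\mathbf z):\mathbf z\in[-r,r)^{n+1}\}$. Put $\Phi=\bigcup_m\Phi_m$.

**Lemma 6.** *Suppose $E_M|Y_1-Y_2|<\infty$, and let $\phi$ be a $\gamma$-rule with $E_M\ell_\phi<\infty$. There is a sequence of rules in $\Phi$ whose expected lengths and coverages under $M$ converge to those of $\phi$.*

*Proof.* Let $\mu_1$ be the product of the law of $(X,\mathbf Y)$ and Lebesgue measure. Let $\mu_2$ be the law of $(X,\mathbf Y,Y^*)$. Expected length and coverage are integrals against $\mu_1$ and $\mu_2$.

Replace $\phi$ by $\phi^0$ outside $Q_r$. The result is a $\gamma$-rule, because $Q_r$ is invariant under permutations of $\mathbf z$. As $r\to\infty$, it converges to $\phi$ in $L^1(\mu_1+\mu_2)$, with dominating function $\phi+\phi^0$.

Now fix $r$. For each sample size, sum the images of $\mu_1+\mu_2$ under all permutations of $\mathbf z$, and restrict to $Q_r$. This gives a finite, permutation-invariant measure $\nu\ge\mu_1+\mu_2$ on $Q_r$.

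For $m\ge r$, partition $Q_r$ by the pattern and the cell of $u$ at resolution $m$. Replace $\phi$ on each part by its $\nu$-average, using the value 1 on null parts. Permutations of $\mathbf z$ preserve $\nu$ and permute the parts. Averaging therefore preserves both symmetry and (2), and the resulting rule lies in $\Phi_m$. The partitions are nested and generate the Borel sets of $Q_r$, so the averages converge to $\phi$ in $L^1(\nu)$ by the martingale convergence theorem. ∎

We next embed the models in a compact set. Let $\Omega$ be the space of nested sequences of cells, with one cell at each resolution. As a closed subset of a product of finite sets, $\Omega$ is compact and metrizable, and each cell defines a subset that is both open and closed. The real line embeds in $\Omega$ as a Borel set. Its complement is countable, consisting of a point at infinity and a left limit at each dyadic rational.

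Let $\overline{\mathcal M}$ be the set of models in which $\Omega$ replaces $\mathbb R$ for covariates and responses. These are the shift-invariant probability measures on a compact metrizable product space. Thus $\overline{\mathcal M}$ is convex and weakly compact.

A *step function* is a function of the pattern $W_0$ and the cell of $Y^*$ at some resolution. It is *observable* if it does not involve $Y^*$. Given the field, its expectation is a polynomial in finitely many cell probabilities, with coefficients determined by finitely many sample sizes and covariate cells. This is a continuous function of the field. Hence $M'\mapsto E_{M'}h$ is affine and continuous on $\overline{\mathcal M}$ for every step function $h$.

**Lemma 7.** *The class $[M]=\{M':M'\sim M\}$ consists of exactly those $M'\in\overline{\mathcal M}$ with $E_{M'}h=E_Mh$ for all observable step functions $h$. It is compact and convex. For $\phi\in\Phi$, we have $E_{M'}(\phi1_{Q_r})\to E_{M'}\phi$ uniformly on $[M]$, and the limit is continuous on $[M]$.*

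*Proof.* Observable step functions and stationarity determine the law of the observable field. If this law agrees with that of $M$, then covariates and observed responses are real almost surely. Hence $P_j(\mathbb R)=1$ almost surely, and $M'$ is an ordinary model equivalent to $M$. This proves the first claim, and compactness and convexity follow.

Given the field, all responses of an area have the same distribution. For $M'\in[M]$, it follows that
$$
\Pr_{M'}\{(X,\mathbf Y,Y^*)\notin Q_r\}\le(n_{\max}+1)\Pr_M\{Y_1\notin[-r,r)\}.
$$
This gives uniform convergence. Continuity follows because $\phi1_{Q_r}$ is a step function. ∎

We use the following case of the minimax theorem of Fan (1953). Let $S$ be a compact convex set, let $T$ be a convex set, and let $F:S\times T\to\mathbb R$ be affine in each argument and continuous in the first. Then
$$
\min_{s\in S}\sup_{t\in T}F(s,t)=\sup_{t\in T}\min_{s\in S}F(s,t). \tag{6}
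$$

## Appendix B. Proofs

*Proof of Lemma 1.* Put $\mathbf Z=(\mathbf Y,Y^*)$ and $c_i=p(Z_i\mid\mathbf Z_{-i},X)$. Positivity of $p$ gives $E_M\ell_\phi=E_M(\phi/c_{n+1})$. By exchangeability given $X$,
$$
E_M\ell_\phi-\lambda^{-1}E_M\phi
=E_M\Big[\frac1{n+1}\sum_i(c_i^{-1}-\lambda^{-1})\phi(X,\mathbf Z_{-i},Z_i)\Big].
$$
To minimize the sum subject to (2), give weight one to every negative coefficient. Then assign any further weight required by (2) to the smallest remaining coefficients. This is the rule $\phi_\lambda$. Every rule feasible in (3) therefore satisfies
$$
E_M\ell_\phi-E_M\ell_{\phi_\lambda}\ge\lambda^{-1}(E_M\phi-E_M\phi_\lambda)\ge0 .
$$
For the last claim, take $\gamma=\alpha$ and $\lambda=\infty$. ∎

*Proof of Lemma 2.* Define $\psi_j(X,\mathbf y,u)$ as the probability that $u\in A_j$ on the following input. Each area $l\ne j$ has the data at position $l-j$ in $X$. Area $j$ has the sample size and covariates of the origin, and its sample is a uniformly random permutation of $\mathbf y$.

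Apply Definition 1(a) with the other samples fixed and $(\mathbf Y_j,Y_j^*)$ a random permutation of $\mathbf z$. This shows that $\psi_j$ satisfies (2). Hence $\psi=J^{-1}\sum_j\psi_j$ is a $\gamma$-rule.

Let $M'\sim M$. Stationarity and exchangeability within areas give
$$
E_{M'}\ell_\psi=R_J(A,M'),\qquad
E_{M'}\psi=\frac1J\sum_j\Pr_{M'}(Y_j^*\in A_j).
$$
The second quantity is at least $1-\alpha$, by Definition 1(b) applied conditionally on the field. Thus $R_J(A,M')\ge B_{\alpha,\gamma}(M')$. Risk depends only on the observable law, so $R_J(A,M')=R_J(A,M)$. Take the supremum over $M'$. ∎

*Proof of Lemma 3.* Write $L=L_{\alpha,\gamma}(M)$. It is finite, since $\phi^0$ is feasible in (3) under every model. The expected length of a rule is the same under all members of $[M]$.

We first find one rule that covers under all of these models. Consider the convex set
$$
T=\{\phi\in\Phi:E_M\ell_\phi<L+\eta\}.
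$$
For each $M'\in[M]$, there is a $\gamma$-rule with expected length below $L+\eta$ and coverage at least $1-\alpha$ under $M'$. Mix it with $\phi^0$, giving $\phi^0$ a small positive weight. Since $\kappa>1-\alpha$, both inequalities are then strict. By Lemma 6, some $\phi\in T$ has $E_{M'}\phi>1-\alpha$.

By Lemma 7, we may apply (6) with $S=[M]$. The minimum over $[M]$ is attained, so
$$
\sup_{\phi\in T}\min_{M'\in[M]}E_{M'}\phi
=\min_{M'\in[M]}\sup_{\phi\in T}E_{M'}\phi>1-\alpha .
$$
Fix $\phi\in T$ whose minimum coverage on $[M]$ exceeds $1-\alpha$. By Lemma 7, the step function $\psi=\phi1_{Q_r}$ has the same property for some $r$.

We now construct the certificate. For $M'\in\overline{\mathcal M}$ and an observable step function $h$, put
$$
F(M',h)=E_{M'}(\psi-h)+E_Mh .
$$
Observable step functions form a vector space. By Lemma 7, $\sup_hF(M',h)$ equals $E_{M'}\psi$ on $[M]$ and is infinite elsewhere. A second application of (6) yields
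$$
\sup_h\min_{M'\in\overline{\mathcal M}}F(M',h)=\min_{M'\in[M]}E_{M'}\psi>1-\alpha .
$$
Choose $h$ for which the inner minimum exceeds $1-\alpha$, and set
$$
g=h+\min_{M'\in\overline{\mathcal M}}E_{M'}(\psi-h).
$$
Then $E_Mg>1-\alpha$. For every model $M'$, we also have $E_{M'}g\le E_{M'}\psi\le E_{M'}\phi$. Since $g$ is a bounded function of a pattern, $(\phi,g)\in\mathcal C_m$ for all large $m$. ∎

*Proof of Lemma 4.* If (4) fails, every area has coverage at least $\kappa>1-\alpha$. Suppose that (4) holds.

Neither $t^{(j)}$ nor $X_j$ involves the responses of area $j$. Conditionally on the other samples and the $U_w$, a fixed $\gamma$-rule is applied to area $j$. This proves Definition 1(a).

For (b), fix the sample sizes, covariates and distributions. For a pair $c=(\phi,g)\in\mathcal C_m$, define the nonrandom quantity
$$
e_j(c)=E\{\phi(X_j,\mathbf Y_j,Y_j^*)-g(W_j)\}\in[-m,m+1].
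$$
Extend the configuration $(n_j,x_j,P_j)$ periodically to $\mathbb Z^D$ and shift it uniformly at random over one period. This defines a model. Since $2m+1\le I$, its window at the origin has the same law as the wrapped window of a uniformly chosen area. Definition 3 therefore gives
$$
\sum_je_j(c)\ge0\qquad\text{for every }c\in\mathcal C_m. \tag{7}
$$

Let $t$ be the perturbed table formed from all $J$ windows, and let $\tilde c=(\tilde\phi,\tilde g)$ be the corresponding solution of (5). A solution exists: $\sum_wt_w\ge1$, so $(\phi^0,\kappa)$ is feasible by (4). For any function $h$ of the pattern,
$$
\Big|\sum_wt_wh(w)-\frac1J\sum_jh(W_j)\Big|\le\frac{N_m\max|h|}{\sqrt J}. \tag{8}
$$

Given the data, $t$ and $t^{(j)}$ are uniform on cubes of side $J^{-1/2}$. These cubes differ by a translation of $\ell_1$ norm at most $(4m+1)^D/J$. The conditional laws of the tables, and hence those of $\tilde c$ and $(\phi_j,g_j)$, are thus within total variation distance
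$$
\delta=(4m+1)^D/\sqrt J. \tag{9}
$$

The pair $(\phi_j,g_j)$ is independent of all responses in the window of $j$. Using this fact and then (9),
$$
\begin{aligned}
\Pr(Y_j^*\in\hat A_j)
&=Eg_j(W_j)+Ee_j(\phi_j,g_j)\\
&\ge E\tilde g(W_j)+Ee_j(\tilde c)-(4m+1)\delta .
\end{aligned}
$$
Average over $j$. Inequality (7) holds for every value of $\tilde c$, so the $e_j$ terms contribute a nonnegative amount. By (5) and (8), the average coverage is at least
$$
1-\alpha+\epsilon-\frac{mN_m}{\sqrt J}-5m\delta=1-\alpha .
$$
∎

*Proof of Lemma 5.* By (4) and (8), each pair allowed in the statement is feasible for the complete table $t$. Therefore $\sum_wt_w\Delta_{\tilde\phi}(w)\le\sum_wt_w\Delta_\phi(w)$. Applying (8) to $\Delta_{\tilde\phi}-\Delta_\phi$ gives
$$
\frac1J\sum_j\Delta_{\tilde\phi}(W_j)\le\frac1J\sum_j\Delta_\phi(W_j)+\frac{4mN_m}{\sqrt J}.
$$
By (9), replacing $\tilde\phi$ with $\phi_j$ changes the conditional expectation of the $j$th term by at most $4m\delta$. The two errors sum to at most $4\epsilon$. Add $J^{-1}\sum_j\ell_{\phi^0}(\mathbf Y_j)$ to both sides. ∎

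*Proof of Theorem 1.* Validity is Lemma 4, and the lower bound is Lemma 2. Fix $\eta>0$ and take $(\phi,g)$ from Lemma 3. This pair belongs to $\mathcal C_m$ for all large $J$.

The functions $g$ and $\Delta_\phi$ are bounded and depend on a window of fixed radius. Wrap-around therefore affects their values at a vanishing fraction of areas. By the mean ergodic theorem,
$$
\frac1J\sum_jg(W_j)\to E_Mg>1-\alpha,
\qquad
\frac1J\sum_j\Delta_\phi(W_j)\to E_M\Delta_\phi
$$
in $L^1$. Hence the event $G_J=\{J^{-1}\sum_jg(W_j)\ge1-\alpha+2\epsilon\}$ has probability tending to one. Apply Lemma 5 with $\phi$ on $G_J$ and with $\phi^0$ on its complement:
$$
R_J(\hat A,M)\le E_M\ell_{\phi^0}+E_M\Big[1_{G_J}\frac1J\sum_j\Delta_\phi(W_j)\Big]+4\epsilon .
$$
The right side converges to $E_M\ell_\phi<L_{\alpha,\gamma}(M)+\eta$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 2.* Every $\alpha$-rule has coverage at least $1-\alpha$ under every model, so the coverage constraint in (3) is redundant. The remaining problem depends only on the law of $(X,\mathbf Y)$. Thus $B_{\alpha,\alpha}$ is constant on $[M]$, which proves the first claim.

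The proof of Definition 1(a) in Lemma 4 applies to the modified procedure, and (b) follows from (a). Every $\phi\in\Phi_m$ has the certificate $0$. Without the constraint in (5), the proof of Lemma 5 therefore applies to every $\phi\in\Phi_m$ on every data set. Taking expectations and using stationarity gives $\limsup_JR_J(\hat A,M)\le E_M\ell_\phi$ for each $\phi\in\Phi$. By Lemma 6, the infimum of the right side is $B_{\alpha,\alpha}(M)$. Lemma 2 gives the matching lower bound. ∎

*Proof of Theorem 3.* (a) Let $h\ge0$ be a symmetric integrable function that vanishes outside $H^n$. Let $\psi_h$ be the smoothed conformal rule with error rate $\alpha$ and scores $c_i=-(h+1_{H^n})(\mathbf z_{-i})$. For any rule that ignores $X$,
$$
\int h\,\ell_\phi=\frac1{n+1}\int\sum_ih(\mathbf z_{-i})\phi(\mathbf z_{-i},z_i)\,d\mathbf z .
$$
Adding $1_{H^n}$ to $h$ only breaks ties. Thus $\psi_h$ minimizes the integrand among $\alpha$-rules. If $\mathbf y\in H^n$ and $u\notin H$, the candidate has the strictly lowest score and is excluded. Hence $\ell_{\psi_h}\le|H|$ on $H^n$.

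Let $f$ be the density of one sample. Since $X$ is independent of $\mathbf Y$, we have $B_{\alpha,\alpha}(M)=\int f\ell_{\psi_f}$. For area $j$, use $\psi_{\hat f}$, where $\hat f$ is the symmetrized histogram of the other $J-1$ samples on the $K^n$ products of bins. This procedure is valid. By the optimality of $\psi_{\hat f}$ for $\hat f$,
$$
\int f(\ell_{\psi_{\hat f}}-\ell_{\psi_f})
\le\int(f-\hat f)(\ell_{\psi_{\hat f}}-\ell_{\psi_f})
\le|H|\,\|f-\hat f\|_1 .
$$
Symmetrization does not increase this $L^1$ error. The binomial variance bound and the Cauchy–Schwarz inequality give $E\|f-\hat f\|_1\le\sqrt{K^n/(J-1)}$.

(b) We use the polynomial construction familiar from secret sharing (Shamir, 1979). Choose a prime $q\ge n$ with $(n^2+n+3)/q\le\eta$. Divide $[0,1)$ into $q^2$ equal bins labeled $(s,v)\in\mathbb F_q^2$, and call $s$ the column. For a function $c:\mathbb F_q\to\mathbb F_q$, let $S_c$ be the union of the bins $(s,c(s))$, so that $|S_c|=1/q$. Divide $[1,1+1/q)$ into further bins $H_c$, one for each polynomial $c$ of degree less than $n$.

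For $0\le t<1$, define $M_t$ as follows. Each area independently draws a uniform polynomial $c$ of degree less than $n$, and has distribution
$$
(1-t)\operatorname{Unif}(S_c)+t\operatorname{Unif}(H_c).
$$
Define a rule $\psi$ on $H^{n+1}$ to equal 1 if all $n+1$ points lie in $S_c\cup H_c$ for one such polynomial, and $1-\gamma$ otherwise. Set $\psi=0$ if $\mathbf y\in H^n$ and $u\notin H$, and set $\psi=1$ if $\mathbf y\notin H^n$. This is a $\gamma$-rule because $\gamma\ge1/(n+1)$. Its coverage under $M_t$ is one.

The sample determines $c$ unless two observations share a column, an event of probability at most $\binom n2/q$. When $c$ is determined, $\ell_\psi\le(1-\gamma)|H|+2/q$. In all cases $\ell_\psi\le2$. Hence
$$
E_{M_t}\ell_\psi\le1-\gamma+(n^2+3)/q, \tag{10}
$$
which proves the bound on $B_{\alpha,\gamma}(M_0)$.

Let $M'$ be defined like $M_0$, but with $c$ a uniformly random function. In both models, the values of $c$ at any $n$ distinct points are independent and uniform. Thus $M'\sim M_0$. Under $M'$, the posterior predictive density equals one on all unobserved columns, and the observed columns have predictive probability at most $n/q$. Every rule therefore satisfies $E_{M'}\phi\le E_{M'}\ell_\phi+n/q$. Consequently,
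$$
L_{\alpha,\gamma}(M_0)\ge B_{\alpha,\gamma}(M')\ge1-\alpha-n/q. \tag{11}
$$

(c) For $t>0$, the private bins $H_c$ identify the support of an area, as in the jointly irreducible mixtures of Vandermeulen and Scott (2019). Let $M''\sim M_t$, and let $P$ be the distribution of the area at the origin under $M''$.

Since $n\ge2$, the variable $P([1,1+1/q))$ has mean $t$ and second moment $t^2$. It equals $t$ almost surely, so some $P(H_c)$ is positive. The law of two observations also gives
$$
E_{M''}\big[P(H_c)\{1-P(S_c\cup H_c)\}\big]=0\qquad\text{for every }c.
$$
Hence $P$ is almost surely supported on one of the sets $S_c\cup H_c$, and $\psi$ has coverage one under $M''$. Therefore the right side of (10) bounds $L_{\alpha,\gamma}(M_t)$ for every $t>0$.

The law of the data under $M_t$ is at least $(1-t)^{nJ}$ times their law under $M_0$. By Lemma 2 and (11),
$$
R_J(A,M_t)\ge(1-t)^{nJ}R_J(A,M_0)\ge(1-t)^{nJ}(1-\alpha-n/q).
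$$
Subtract the bound on $L_{\alpha,\gamma}(M_t)$ and let $t\downarrow0$. ∎

*Proof of Theorem 4.* Let $M'\sim M$. For a bounded Borel function $h$ on $\mathbb R^3$,
$$
E\Big(\int h\,dP_j^{\otimes3}\Big)^2
=E\{h(Y_{1,j},Y_{2,j},Y_{3,j})\,h(Y_{4,j},Y_{5,j},Y_{6,j})\}.
$$
The right side is determined by the observable law. Thus any countable collection of equations $\int h\,dP_j^{\otimes3}=0$ that holds almost surely under $M$ also holds almost surely under $M'$.

(i) The matrix $O=\frac23\mathbf 1\mathbf 1^T-I_3$ is orthogonal and fixes $\mathbf 1$. Under $M$, the measure $P_j^{\otimes3}$ is therefore invariant under $O$. Take $h=h_0-h_0\circ O$, with $h_0$ ranging over indicators of rational rectangles. This shows that the same invariance holds almost surely under $M'$.

So if $\mathbf Z\sim P_j^{\otimes3}$, the first two coordinates of $O\mathbf Z$ are independent. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is normal or constant (Kagan et al., 1973, Chapter 3). All entries of $O$ are nonzero. Hence $P_j=N(\theta_j,\sigma_j^2)$ under $M'$ as well, with $\sigma_j\ge0$.

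Fix finitely many areas and an event $G$ determined by their sample sizes and covariates. Under either model,
$$
E\Big[1_G\exp\Big\{i\sum_j(s_jY_{1,j}+t_jY_{2,j})\Big\}\Big]
=E\Big[1_G\exp\Big\{\sum_j(ia_j\theta_j-b_j\sigma_j^2)\Big\}\Big],
$$
where $a_j=s_j+t_j$ and $b_j=(s_j^2+t_j^2)/2$. The right side thus agrees under $M$ and $M'$ whenever all $b_j\ge a_j^2/4$. By analyticity in the $b_j$, it agrees for all $b_j>0$. Uniqueness of the Fourier–Laplace transform gives $M'=M$.

(ii) Under $M$, the law of $(Y_{1,j}-Y_{3,j},\,Y_{2,j}-Y_{3,j})$ given $P_j$ is a fixed distribution. This is a countable collection of equations of the form above, so it also holds under $M'$. We now use the argument of Kotlarski (1967).

Let $\chi$ be the characteristic function of $P_j$, let $\chi_0$ be that of the fixed distribution in (ii), and put $\rho=\chi/\chi_0$. Almost surely,
$$
\rho(s)\rho(t)\rho(-s-t)=1\qquad\text{for all }s,t.
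$$
Taking $t=0$ gives $\rho(s)\rho(-s)=|\rho(s)|^2=1$, and then $\rho(s+t)=\rho(s)\rho(t)$. By continuity, $\rho(s)=e^{is\theta_j}$ for some $\theta_j$. Thus $P_j$ is a shift of the same distribution under $M'$.

Finally, for $G$ as in (i), under either model,
$$
E\Big[1_G\exp\Big(i\sum_js_j\theta_j\Big)\Big]
=\frac{E\big[1_G\exp\big(i\sum_js_jY_{1,j}\big)\big]}{\prod_j\chi_0(s_j)} .
$$
The right side is determined by the observable law, so $M'=M$. ∎
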